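\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\title{An elementary proof of convergence for belief propagation data association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) is a widely used means of estimating the probability that a given measurement came from a given target. Williams and Lau showed that it reaches the same fixed point from every initialisation. This paper derives their theorem from a one-line identity for the difference of two fractions, an induction and the Cauchy criterion. The same induction gives a bound on the number of iterations and a stopping criterion, with a smaller convergence factor than the original analysis.
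\end{abstract}

\section{Introduction}
\label{sec:Intro}
\noindent Tracking methods in the family of joint probabilistic data association \cite{ForBar83} need the marginal probability of each pairing of a target with a measurement. These probabilities are too costly to calculate exactly in large problems. Williams and Lau \cite{WilLau14} showed that a form of belief propagation (BP), previously applied to permanents in \cite{HuaJeb09}, estimates them quickly and accurately. Their main theorem is that the algorithm always converges, although its graph has many cycles.

Several routes to this conclusion are known. The proof in \cite{WilLau14} puts a logarithmic metric on the messages, analyses a contraction factor that varies with distance, and applies the contraction mapping theorem on a compact set. The recent treatment of multipath association in \cite{YanWan26} takes the same route. For the corresponding recursion on unweighted matchings, Bayati and Nair \cite{BayNai06} bound the gradient of two composed updates. Salez \cite{Sal11}, followed by Lelarge \cite{Lel14}, traps the iterates between two monotone sequences and equates their limits by a double counting argument. This is the simplest earlier proof of which we are aware, but it gives no rate. Vontobel \cite{Von13} treats perfect matchings, \textit{i.e.}, association without missed detections or false alarms; that case lies outside the theorem of \cite{WilLau14}, and outside this paper.

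The proof given here follows two runs of BP, and asks by what fraction a message in one run can fall short of the same message in the other. Since messages are non-negative, this fraction is at most one to begin with. Each update multiplies the bound by a constant that is less than one.

\subsection{Contributions}
\noindent The algorithm and the convergence theorem are not new. This paper provides:
\begin{itemize}
\item A short, self-contained proof of \cite[Theorem 1]{WilLau14}, for all non-negative weights and all non-negative initial messages. The whole proof is Section~\ref{ss:Proof}.
\item An iteration bound and a stopping criterion from the same argument. The bound is linear in the convergence parameter $W_*$ of \cite{WilLau14}, which removes a logarithmic factor from the closed-form bound given there.
\end{itemize}

\subsection{Outline of paper}
\noindent Section~\ref{sec:Back} recalls the model and the message updates. Section~\ref{sec:BP} contains the proof and its quantitative consequences. Section~\ref{sec:Rel} compares the proof with earlier arguments, credits the ideas that it shares with them, and recovers the bounds of \cite{WilLau14} in their original form.

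\section{Background}
\label{sec:Back}

\subsection{Data association model}
\noindent There are $n$ targets, indexed by $i$, and $m$ measurements, indexed by $j$. An association event gives each target a value $a^i\in\{0,\dots,m\}$, where zero denotes a missed detection and no positive value is used twice. Its probability is proportional to $\prod_i\psi_i(a^i)$. As in \cite{WilLau14}, the weights are normalised so that $\psi_i(0)=1$, and the remaining weights $\psi_i(j)$ are arbitrary finite, non-negative numbers.

\subsection{Message updates}
\noindent With sums running over positive indices, BP alternates between
\begin{align}
\mu_{i\to j}&=\frac{\psi_i(j)}{1+\sum_{j'\neq j}\psi_i(j')\nu_{j'\to i}},\label{eq:g}\\
\nu_{j\to i}&=\frac{1}{1+\sum_{i'\neq i}\mu_{i'\to j}}.\label{eq:h}
\end{align}
We write these as $\muv=\gv(\nuv)$ and $\nuv=\hv(\muv)$; both maps are continuous on $[0,\infty)^{nm}$. A \emph{run} is a sequence of non-negative vectors with $\muv_k=\gv(\nuv_k)$ and $\nuv_{k+1}=\hv(\muv_k)$ for $k\geq0$. A \emph{fixed point} is a constant run. The estimate of the probability that $a^i=j$, or \emph{belief}, is
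\begin{equation}\label{eq:belief}
p^i(j)=\frac{\psi_i(j)\nu_{j\to i}}{\sum_{j'=0}^m\psi_i(j')\nu_{j'\to i}},\qquad \nu_{0\to i}\triangleq1.
\end{equation}

\section{Convergence of belief propagation}
\label{sec:BP}
\noindent We prove convergence in Section~\ref{ss:Proof}, count iterations in Section~\ref{ss:Bound}, and give a termination test in Section~\ref{ss:Stop}. Inequalities between vectors are elementwise. The constants that appear are the largest row and column sums of the weights,
\[
W_*=\max_i\sum_{j>0}\psi_i(j),\qquad W^*=\max_{j>0}\sum_i\psi_i(j),
\]
and the factors
\[
q_*=\frac{W_*}{1+W_*},\qquad q^*=\frac{W^*}{1+W^*},\qquad q=q_*q^*<1.
\]

\subsection{Proof of convergence}
\label{ss:Proof}
\noindent Every element of $\gv$ and of $\hv$ has the form $f(\xv)=w/(1+\av\cdot\xv)$, with $w\geq0$ and $\av\geq0$. One lemma therefore serves for both updates.

\begin{lemma}\label{lem:main}
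Let $\xv,\yv\geq0$ and $\epsilon\geq0$. If $\xv-\yv\leq\epsilon\xv$ and $\av\cdot\xv\leq W$, then
\[
f(\yv)-f(\xv)\leq\frac{W}{1+W}\,\epsilon f(\yv).
\]
\end{lemma}
\begin{proof}
Subtracting the two fractions,
\[
f(\yv)-f(\xv)=\frac{\av\cdot(\xv-\yv)}{1+\av\cdot\xv}\,f(\yv)
\leq\frac{\av\cdot\xv}{1+\av\cdot\xv}\,\epsilon f(\yv),
\]
and the last quotient is at most $W/(1+W)$.
\end{proof}

\begin{theorem}[Williams and Lau]\label{th:main}
The updates \eqref{eq:g} and \eqref{eq:h} have exactly one non-negative fixed point $(\muv_\infty,\nuv_\infty)$, and every run converges to it.
\end{theorem}
\begin{proof}
The outputs of \eqref{eq:h} are at most one, so after discarding the first iteration we need only consider runs with $\nuv_k\leq\one$ for all $k$. The outputs of \eqref{eq:g} satisfy $\mu_{i\to j}\leq\psi_i(j)$. Hence the sums in \eqref{eq:g} and \eqref{eq:h} are at most $W_*$ and $W^*$ respectively.

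Take two runs, and mark the second with a tilde. Applying Lemma~\ref{lem:main} to $\gv$ and then to $\hv$ gives, for any $\epsilon\geq0$,
\begin{equation}\label{eq:step}
\begin{aligned}
\nuv_k-\tilde\nuv_k\leq\epsilon\nuv_k
&\;\Rightarrow\;\tilde\muv_k-\muv_k\leq q_*\epsilon\tilde\muv_k\\
&\;\Rightarrow\;\nuv_{k+1}-\tilde\nuv_{k+1}\leq q\epsilon\nuv_{k+1}.
\end{aligned}
\end{equation}
At $k=0$ the premise holds with $\epsilon=1$, because $\tilde\nuv_0\geq0$. By induction,
\begin{equation}\label{eq:rate}
\nuv_k-\tilde\nuv_k\leq q^k\nuv_k\leq q^k\one.
\end{equation}
The runs can be interchanged, so $\|\nuv_k-\tilde\nuv_k\|_\infty\leq q^k$.

Choosing $\tilde\nuv_k=\nuv_{k+l}$, for any $l\geq0$, shows that $(\nuv_k)$ is a Cauchy sequence. By continuity $\muv_k=\gv(\nuv_k)$ also converges, and the limit is a fixed point. Since $q^k\to0$, any two runs have the same limit. In particular, any two fixed points coincide.
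\end{proof}

Starting from $\muv$ instead of $\nuv$ only adds an initial application of $\hv$, and updating both sets of messages simultaneously interleaves two runs. The theorem therefore covers these variants as well.

\subsection{Bound on complexity}
\label{ss:Bound}
\noindent From here on we use the standard initialisation $\nuv_0=\one$. Then $\nuv_1\leq\nuv_0$, and \eqref{eq:step} with $\epsilon=0$ shows that the run continues to descend:
\begin{equation}\label{eq:mono}
\nuv_0\geq\nuv_1\geq\dots\geq\nuv_\infty.
\end{equation}
Following \cite{WilLau14}, the \emph{deviation} $\Delta_k$ is the largest absolute difference between a belief calculated from $\nuv_k$ and the same belief calculated from $\nuv_\infty$. It measures the distance from the BP solution, not from the exact marginals. We first convert bounds on messages into bounds on beliefs.

\begin{lemma}\label{lem:belief}
If $\eta\geq0$ and $\nuv_k-\nuv_\infty\leq\eta\nuv_k$, then $\Delta_k\leq\eta$.
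\end{lemma}
\begin{proof}
Fix $i$, and let $p$ and $\tilde p$ be its beliefs under $\nuv_k$ and $\nuv_\infty$. In passing from $p$ to $\tilde p$, each numerator in \eqref{eq:belief} retains at least a fraction $1-\eta$ of its value, and by \eqref{eq:mono} the denominator does not increase. Thus $\tilde p(j)\geq(1-\eta)p(j)$ for $j=0,\dots,m$. Summing over the indices other than $j$ gives $1-\tilde p(j)\geq(1-\eta)(1-p(j))$. Together these say that
\[
-\eta p(j)\leq\tilde p(j)-p(j)\leq\eta(1-p(j)).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:bound}
The deviation satisfies $\Delta_k\leq q^k$. In particular, for $0<\delta<1$, it is at most $\delta$ once
\begin{equation}\label{eq:count}
k\geq\big(1+\min\{W_*,W^*\}\big)\log(1/\delta).
\end{equation}
\end{theorem}
\begin{proof}
Take the second run in \eqref{eq:rate} to be the fixed point, and apply Lemma~\ref{lem:belief}. With $W=\min\{W_*,W^*\}$ we have $q\leq1-1/(1+W)\leq e^{-1/(1+W)}$, which gives \eqref{eq:count}.
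\end{proof}

For $W_*=300$ and $\delta=10^{-3}$, \eqref{eq:count} asks for at most $2080$ iterations, whereas the bound quoted for this case in \cite{WilLau14} is about $3000$. Both are conservative: the corresponding experiment in \cite{WilLau14} never needed more than $87$.

\subsection{Stopping criterion}
\label{ss:Stop}
\noindent Since bounds fixed in advance are conservative, it is useful to certify the deviation from the most recent change in the messages.

\begin{theorem}\label{th:stop}
If $\nuv_{k-1}-\nuv_k\leq\epsilon\nuv_{k-1}$ for some $k\geq1$ and $\epsilon\geq0$, then $\Delta_k\leq q\epsilon/(1-q)$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:step} to the run and its shift by one iteration. Together with \eqref{eq:mono}, this gives, for $l\geq1$,
\[
\nuv_{k+l-1}-\nuv_{k+l}\leq q^l\epsilon\nuv_{k+l-1}\leq q^l\epsilon\nuv_k.
\]
Summing over $l$ yields $\nuv_k-\nuv_\infty\leq\frac{q\epsilon}{1-q}\nuv_k$, and Lemma~\ref{lem:belief} completes the proof.
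\end{proof}

\section{Relationship to other proofs}
\label{sec:Rel}
\noindent Nothing in this section is needed for the results above.

\subsection{Monotone bracketing}
\noindent The proof in \cite[Theorem 2]{Sal11} and \cite[Proposition 6]{Lel14} starts from zero messages. It shows that the even and odd iterates are monotone and enclose every fixed point. It then introduces the expected number of matched edges at a vertex, expresses this as a sum over edges, and sums over all vertices to find the same total at the two limits. Strict monotonicity of that quantity forces the limits to agree.

The argument applies to constraints more general than matchings. For the present problem, Lemma~\ref{lem:main} replaces the extremal sequences, the auxiliary quantity and the global identity with a calculation on a single message. It also supplies the rate, and it makes no use of the symmetry between the two directions of an edge.

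\subsection{Concave operators}
\noindent Induction on an inequality of the form $\yv\geq(1-\epsilon)\xv$ is a classical device in the theory of increasing concave operators, and we do not claim it as new. The closest result is Du's fixed point theorem \cite{Du90}; see also \cite[Theorem 7.1.3]{SarSta24}. One could deduce Theorem~\ref{th:main} from it, after verifying that the composite map $\hv\circ\gv$ is increasing, concave and positive at zero. Lemma~\ref{lem:main} works with one update at a time, so neither that verification nor the general theorem is required.

\subsection{Correlation decay}
\noindent Bayati and Nair \cite{BayNai06} take logarithms of the messages, differentiate the composite of two updates, and use the mean value theorem. For uniform weights they obtain a factor of the same form as $q_*$. A finer gradient estimate in \cite{BayGam07} gives a decay length for the matching recursion that grows only as the square root of the product of weight and degree. Accordingly, we make no claim that the rate in Theorem~\ref{th:bound} is optimal.

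\subsection{Logarithmic contraction}
\noindent The nearest argument to ours is the original one \cite{WilLau14}. It too compares messages in relative terms, and it too draws its gain from the constant in the denominators. Following \cite{IhlFis05}, it uses the metric $d(\xv,\yv)=\max_e|\log(x_e/y_e)|$, with the convention $0/0=1$. At distances up to $\log L$ it obtains the contraction factor
\[
\alpha(L,W)=\frac{\log\frac{1+WL}{1+W}}{\log L},\qquad L>1,\; W>0.
\]
This factor tends to one as $L$ grows. The proof therefore needs a monotonicity lemma for $\alpha$ and a compact set on which $L$ is bounded; such a set is constructed explicitly in \cite{YanWan26}.

Our simplification is to measure the gap by $\epsilon=1-1/L$ in place of $\log L$, and to refer it to the larger of the two messages. The estimate is then linear, every pair of initial vectors satisfies it with $\epsilon=1$, and zero messages need no special treatment.

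The logarithmic estimates can be recovered afterwards. Suppose that $d(\xv,\yv)\leq r$ and $\av\cdot\xv,\av\cdot\yv\leq W$, and put $\theta=W/(1+W)$. Lemma~\ref{lem:main} with $\epsilon=1-e^{-r}$ and convexity of the exponential give
\[
f(\xv)\geq(1-\theta+\theta e^{-r})f(\yv)\geq e^{-\theta r}f(\yv),
\]
and likewise with $\xv$ and $\yv$ interchanged. Thus, on messages with $\nu_{j\to i}\leq1$ and $\mu_{i\to j}\leq\psi_i(j)$, the maps $\gv$ and $\hv$ contract $d$ by $q_*$ and $q^*$ at all distances. By concavity of the logarithm,
\begin{equation}\label{eq:alpha}
W/(1+W)\leq\alpha(L,W)\quad\text{for all }L>1,
\end{equation}
so this strengthens \cite[Lemmas 2 and 3]{WilLau14}. Summing a geometric series gives $d(\muv_k,\muv_\infty)\leq\frac{q}{1-q}d(\muv_k,\muv_{k-1})$, which is the test of \cite[Theorem 3]{WilLau14} with the factor $q$.

For completeness, we also derive \cite[Theorem 2]{WilLau14} with its printed constants. Each of its three conditions on $k$ can be written as $D\leq e^{2\delta}-1$, for one of the values of $D$ below. The conversion from messages to beliefs in \cite[Lemma 4]{WilLau14} would require the stronger condition $D\leq\frac12\log(1+\delta)$, so we use a sharper conversion.

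\begin{corollary}
Suppose that the weights $\psi_i(j)$, $j>0$, are not all zero. Let $k\geq1$, and let $D$ be any one of
\begin{align*}
&[\alpha(1+W_*,W_*)\,\alpha(1+W_*,W^*)]^{k-1}\log(1+W_*),\\
&\alpha(1+W_*,W_*)^{k-1}\log(1+W_*),\\
&\alpha(1+W^*,W^*)^{k}\log(1+W^*).
\end{align*}
If $D\leq e^{2\delta}-1$, then $\Delta_k\leq\delta$.
\end{corollary}
\begin{proof}
The bounds on the denominators in \eqref{eq:g} and \eqref{eq:h} give $d(\muv_0,\muv_\infty)\leq\log(1+W_*)$ and $d(\nuv_0,\nuv_\infty)\leq\log(1+W^*)$. Contraction and \eqref{eq:alpha} then give $d(\nuv_k,\nuv_\infty)\leq D$ in all three cases. With \eqref{eq:mono}, this means that $e^{-D}\nuv_k\leq\nuv_\infty\leq\nuv_k$.

Consequently, between $\nuv_k$ and $\nuv_\infty$, a belief equal to zero or one is unchanged, and the log-odds of any other belief change by at most $D$. Over an interval of length $D$, the logistic function rises most when the interval is centred at zero, where it rises by $\tanh(D/4)$. Hence $t=\Delta_k$ satisfies $t<1$ and $4\artanh t\leq D$.

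For $0\leq t<1$, the power series and the bound $e^2-\frac{19}{3}<1.1$ give
\begin{align*}
4\artanh t&\geq4t+\tfrac43t^3+0.8t^5+0.3t^7,\\
e^{2t}-1&\leq2t+2t^2+\tfrac43t^3+1.1t^4.
\end{align*}
The first right-hand side exceeds the second by
\[
t(1-t)\big[2-0.8t^3-0.3t^3(1+t+t^2)\big]\geq0.
\]
Therefore $e^{2t}-1\leq D\leq e^{2\delta}-1$, and $t\leq\delta$.
\end{proof}

\section{Conclusion}
\noindent Convergence of BP for data association follows from the formula for the difference of two fractions with a common numerator. The relative gap between any two runs starts at no more than one, and its bound shrinks by the factor $q$ in each iteration. This single estimate gives existence and uniqueness of the fixed point, convergence from every initialisation, and the number of iterations needed. It does not address how close the converged beliefs are to the exact marginal probabilities.

\end{document}
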